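# Kernel Instrumental Variable Regression with Fewer Instruments than Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-stage least squares needs at least as many instruments as inputs. Kernel instrumental variable regression (KIV), its nonparametric generalization, can be run with any number of each. We ask what KIV learns from $q$ instruments about a function of $d>q$ inputs. In the classical exponential family model, we prove that one instrument is enough: for almost every real-analytic first stage, the structural function is identified, whatever the value of $d$. We then find the exact price of the missing instruments. With $N$ observations, the minimax $L^2$ error has order $(\log N)^{-\beta q/d}$ over a Sobolev ball of smoothness $\beta$. Over the unit ball of a Gaussian reproducing kernel Hilbert space, it is $\exp(-\Theta((\log N)^{q/d}\log\log N))$. KIV attains both rates with a fixed choice of regularization, and no analytic first stage permits faster ones. We assume no completeness, link, or source condition. The main tool is a sharp inequality that bounds an entire function of $d$ variables by its values on a random analytic curve or surface.

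## 1 Introduction

Instrumental variable (IV) regression recovers the causal effect of a confounded input $X\in\mathbb R^d$ on an output $Y$ by means of an instrument $Z\in\mathbb R^q$. The first thing an analyst checks is the *order condition* $q\ge d$. In demand estimation, for instance, $d$ prices call for $d$ cost shifters. If the condition fails, two-stage least squares (2SLS) cannot identify the structural parameter.

Singh, Sahani, and Gretton [1] generalize 2SLS to reproducing kernel Hilbert spaces (RKHSs). Their algorithm, KIV, learns the conditional mean embedding of $X$ given $Z$ in *stage 1*, and regresses $Y$ on this embedding in *stage 2*. Their linear example imposes $q\ge d$, but the condition disappears from their nonparametric theory. Both stages work with infinitely many features, so counting features gives no guidance. How many instruments does KIV need?

We show that one is enough, and we determine what each missing instrument costs. We work in the exponential family model of Newey and Powell [2], where the instrument moves a natural parameter $g(Z)\in\mathbb R^d$. Their identification theorem asks that the range of $g$ contain an open set. For smooth $g$, this forces $q\ge d$. We take $q<d$ and let $g$ be real analytic (Sections 3 and 4).

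A count suggests the best possible outcome. From $N$ noisy observations of an analytic function of $q$ variables, one can resolve about $(\log N)^q$ numbers. A polynomial of degree $D$ in $d$ variables has about $D^d$ coefficients. So the data can determine the structural function at most up to degree

$$D_N:=(\log N)^{q/d}.$$

The count does not say that any of these coefficients can be learned. Indeed, when $g$ is a polynomial of any degree, identification fails.

Our main result is that the count is achieved for almost every $g$ (Section 5). We prove that an entire function which is small on the $q$-dimensional range of $g$ is small on every bounded set, with the optimal modulus. Identification follows. So does a rate for KIV, which we match with a minimax lower bound valid for every analytic first stage. Section 6 gives examples that mark the scope of these results.

## 2 Related work

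The guarantee in [1] concerns the *projected* error, which measures the estimate only through its conditional expectation given $Z$. Meunier, Li, Christensen, and Gretton [3] obtain minimax rates for KIV in the $L^2$ norm of $X$. They assume a polynomial link condition and, when identification fails, target the minimum norm solution. Baquet and Van Bever [4] allow general link conditions, and leave lower bounds in the severely ill-posed regime open. As in earlier econometric work [5, 6], the degree of ill-posedness is an assumption in these papers. We derive it from the first stage.

Qualitative results on completeness go beyond [2]. Hu and Shiu [7] give sufficient conditions. Andrews [8] and Chen, Chernozhukov, Lee, and Newey [9] show that completeness is generic when the whole joint density or operator is perturbed. We perturb only $d$ functions of $q$ variables, stay inside the exponential family, and obtain rates. Caetano and Escanciano [10] identify several effects from one instrument by using covariates and separability, neither of which we assume.

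Our stage 1 problem belongs to quantitative analytic continuation. An analytic manifold of dimension $q<d$ is pluripolar in $\mathbb C^d$ [11, 12], so the usual Hölder stability estimates are unavailable. There are bounds for *polynomials* on analytic curves [13, 14], including random curves [15]. By the count above, their constants in degree $D$ are at least $\exp(cD^{d/q})$. This overwhelms the Taylor remainder of the entire functions that arise here, so such bounds do not directly give identification.

We instead continue the first stage towards the boundary of its domain of convergence, where it is rough. Levenberg, Martin, and Poletsky [16] showed that the boundary graph of a holomorphic function can be non-pluripolar, and our proof is a quantitative use of this phenomenon. Our key lemma adapts Demailly's approximation method [17], which rests on the Ohsawa–Takegoshi theorem [18]. The final step, from moments to functions, is classical [19].

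## 3 Problem setting and definitions

**Notation:** For a vector $w$, $|w|$ is the maximum norm and $|w|_2$ is the Euclidean norm. For a multi-index $\alpha$, $|\alpha|$ is the sum of its entries. We write $\mathbb D_R^d=\{w\in\mathbb C^d:|w|<R\}$ and $\mathbb D^d=\mathbb D_1^d$. Constants $c,C>0$ may change from line to line.

**Instrumental variable:** Let $\mathcal X=[-1,1]^d$ and $\mathcal Z=[-r,r]^q$ with $0<r<1$. Let $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Z}$ be RKHSs on these sets, with feature maps $\psi$ and $\phi$. Fix $\sigma\ge1$.

**Hypothesis 1.** *Suppose that*

1. *$Y=h(X)+e$, with $\mathbb E[e|Z]=0$ and $\mathbb E[Y^2|Z]\le\sigma^2$;*
2. *$\|h\|_{\mathcal H_{\mathcal X}}\le1$;*
3. *the law $\rho_{\mathcal Z}$ of $Z$ has a density on $\mathcal Z$ that is bounded away from zero.*

The conditional expectation operator is $[Ef](z)=\mathbb E[f(X)|Z=z]$. The conditional mean embedding is $\mu(z)=\mathbb E[\psi(X)|Z=z]$, so that $[Ef](z)=\langle f,\mu(z)\rangle$ for $f\in\mathcal H_{\mathcal X}$.

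**First stage:** Let $\mathcal A$ be the space of power series

$$g(z)=\sum_{\alpha\in\mathbb N_0^q}g_\alpha z^\alpha,\qquad g_\alpha\in\mathbb R^d,\qquad \|g\|_{\mathcal A}:=\sum_\alpha|g_\alpha|<\infty .$$

Up to a rescaling of $Z$, every real-analytic map has this form near any given point.

**Hypothesis 2.** *Suppose that $g\in\mathcal A$, that $b$ is bounded above and away from zero on $\mathcal X$, and that $X$ has conditional density*

$$\rho(x|z)=\frac{b(x)e^{g(z)\cdot x}}{\Lambda(g(z))},\qquad \Lambda(w)=\int_{\mathcal X}b(x)e^{w\cdot x}dx .$$

The choice $b(x)=e^{-|x|_2^2/2}$ gives a truncated normal model with location $g(z)$. The analyst need not know $g$ or $b$. We measure error in the Lebesgue norm $\|\cdot\|_{L^2(\mathcal X)}$, which is equivalent to the $L^2$ norm under the law of $X$.

Our notion of a typical first stage is modelled on prevalence [20].

**Definition 1.** *A property holds for* almost every $g$ *if, for every $g^0\in\mathcal A$ and every $\varsigma>0$, it holds with probability one for*

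$$g(z)=g^0(z)+\varsigma\sum_\alpha(1+|\alpha|)^{-q-1}\zeta_\alpha z^\alpha,\qquad \zeta_\alpha\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_d). \tag{1}$$

Thus one may start from any first stage, even a linear or constant one, and perturb its coefficients by an arbitrarily small amount. The series (1) lies in $\mathcal A$ almost surely. Once $g$ is drawn it is fixed, and all statistical statements refer to the randomness of the data.

**RKHS model:** We treat the two most common families of input kernels.

**Hypothesis 3.** *Suppose that*

1. *$k_{\mathcal X}$ is either a Matérn kernel, whose RKHS is the Sobolev space $H^\beta(\mathcal X)$ with $\beta>d/2$, or a Gaussian kernel $\exp(-|x-x'|_2^2/2s^2)$;*
2. *$k_{\mathcal Z}$ is a Matérn kernel.*

## 4 Learning problem and algorithm

We observe $n$ pairs $(x_i,z_i)$ and, independently, $m$ pairs $(\tilde y_i,\tilde z_i)$. Put $N=\min(n,m)$. We use the estimator of [1] unchanged, and only fix its regularization parameters.

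**Algorithm 1.** *With $\lambda=n^{-1/2}$ and $\xi=N^{-1/2}$, compute*

$$\hat B=\arg\min_B\ \frac1n\sum_{i=1}^n\|\psi(x_i)-B\phi(z_i)\|^2_{\mathcal H_{\mathcal X}}+\lambda\|B\|^2_{\rm HS},\qquad \hat\mu=\hat B\phi,$$

$$\hat h=\arg\min_{f\in\mathcal H_{\mathcal X}}\ \frac1m\sum_{i=1}^m\big(\tilde y_i-\langle f,\hat\mu(\tilde z_i)\rangle\big)^2+\xi\|f\|^2_{\mathcal H_{\mathcal X}} .$$

Here $B$ ranges over Hilbert–Schmidt operators from $\mathcal H_{\mathcal Z}$ to $\mathcal H_{\mathcal X}$. A closed form appears in [1, Algorithm 1].

## 5 Consistency

### 5.1 Stage 1

**Integral transform:** For integrable $f$, define the entire function

$$F_f(w)=\int_{\mathcal X}f(x)e^{w\cdot x}b(x)\,dx,\qquad\text{so that}\qquad [Ef](z)=\frac{F_f(g(z))}{\Lambda(g(z))}. \tag{2}$$

The instrument therefore reveals an entire function of $d$ variables along the $q$-dimensional set $g(\mathcal Z)$. The next theorem, our main technical result, says how much this reveals about the function elsewhere.

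**Theorem 1.** *Let $q<d$. For almost every $g$, the following holds. Assume Hypothesis 1.3 and fix $M,R\ge1$. There exist $c,\tau_0>0$ such that, for every $\tau\ge\tau_0$ and every entire $F$ with $|F(w)|\le e^{M(1+|w|^2)}$ on $\mathbb C^d$,*

$$\|F\circ g\|_{L^2(\rho_{\mathcal Z})}\le e^{-\tau}\quad\Longrightarrow\quad \sup_{\mathbb D_R^d}|F|\le\exp\big(-c\,\tau^{q/d}\log\tau\big).$$

The proof is in Appendix A.2. It transfers the smallness of $F\circ g$ from $\mathcal Z$ to a torus close to the boundary of $\mathbb D^q$. There, $g$ has enough independent oscillations to escape the sublevel sets of all polynomials of degree $c\tau^{q/d}$ at once. A direct union bound over polynomials is too weak to show this, because a polynomial may vanish to high order. We remove such zeros by repeatedly taking approximate square roots.

**Corollary 1.** *Let $1\le q<d$ and assume Hypothesis 1.3. For almost every $g$:*

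1. *Under Hypothesis 2, $X$ is complete given $Z$: if $f$ is integrable and $Ef=0$, then $f=0$ almost everywhere.*
2. *In the normal model $X|Z\sim\mathcal N(g(Z),\Sigma)$ on $\mathbb R^d$ with $\Sigma\succ0$, the same holds for every square integrable $f(X)$.*

In particular, a scalar instrument identifies a nonparametric function of any number of inputs.

### 5.2 Stage 2

**Estimation and convergence:** Recall that $D_N=(\log N)^{q/d}$.

**Theorem 2.** *Let $q<d$. For almost every $g$, Hypotheses 1–3 imply that, as $N\to\infty$,*

$$\|\hat h-h\|_{L^2(\mathcal X)}=\begin{cases}O_p\big(D_N^{-\beta}\big)&\text{if }k_{\mathcal X}\text{ is Matérn},\\[2pt] O_p\big(D_N^{-cD_N}\big)&\text{if }k_{\mathcal X}\text{ is Gaussian},\end{cases}$$

*for some $c>0$. The bounds are uniform over the structural functions and output distributions allowed by Hypothesis 1.*

**Optimality:** The lower bound needs neither the exponential family nor a typical first stage.

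**Theorem 3.** *Assume Hypothesis 3.1. Fix any law of $(X,Z)$ that satisfies Hypothesis 1.3 and for which $\mu:\mathcal Z\to\mathcal H_{\mathcal X}$ is real analytic. There exist $c,C>0$ such that the following holds for all large $N$. Let $\tilde h$ be any estimator based on $N$ joint observations of $(X,Y,Z)$ and on knowledge of the law of $(X,Z)$. Then there is a model satisfying Hypothesis 1 under which, with probability at least $1/4$,*

$$\|\tilde h-h\|_{L^2(\mathcal X)}\ge\begin{cases}c\,D_N^{-\beta}&\text{if }k_{\mathcal X}\text{ is Matérn},\\[2pt] D_N^{-CD_N}&\text{if }k_{\mathcal X}\text{ is Gaussian}.\end{cases}$$

The proofs are in Appendix A.4. Hypothesis 2 makes $\mu$ real analytic. Hence, whenever $\log n\asymp\log m$, KIV attains the minimax rates

$$(\log N)^{-\beta q/d}\qquad\text{and}\qquad \exp\Big(-\Theta\big((\log N)^{q/d}\log\log N\big)\Big).$$

We make three observations. First, a typical exponential family is as informative, in rate, as the best analytic first stage of any form. Second, neither knowledge of the first stage nor a polynomially asymmetric sample split improves these rates. Third, suppose the instrument kernel is Gaussian, as in the experiments of [1]. Then the well-specification assumption $\mu=E^*\phi$ of [1] itself makes $\mu$ analytic. So for $q<d$, no estimator has a polynomial minimax rate in $L^2(\mathcal X)$ under that assumption, however fast its projected error decays.

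## 6 Examples

**Polynomial first stage:** The exceptional set cannot be removed. Let $g$ be a nonconstant polynomial map, with $q<d$ and $b\equiv1$. Its components are algebraically dependent, so $P\circ g=0$ for some polynomial $P\ne0$. Take a nonzero smooth $\varphi$ supported in the interior of $\mathcal X$, and put $f=P(-\nabla)\varphi$. Then $F_f=PF_\varphi$, so $f\neq0$ but $Ef=0$. This $f$ lies in every Matérn RKHS. The exceptional set is therefore dense in $\mathcal A$. The example also shows that a characteristic kernel does not by itself give identification, contrary to a remark in [1, Section 4.2].

**Full rank first stage:** Suppose $q\ge d$ and the Jacobian of $g$ has rank $d$ at some point of $\mathcal Z$. Then $g(\mathcal Z)$ contains a cube, and the argument of Proposition 4 bounds $F$ by $Ce^{-c\tau}$ on $\mathbb D^d$. The proof of Theorem 2 then goes through with $\log N/\log\log N$ in place of $D_N$. With a Gaussian input kernel, this rate is polynomial. Thus the order condition separates polynomial from subpolynomial rates, even though it is not needed for identification.

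**Additive Laplace noise:** Let $X=g(Z)+V$ on $\mathbb R^d$, where $V$ is independent of $Z$ and has independent standard Laplace coordinates. Completeness fails for every $g$: take $\prod_i(1-\partial_i^2)\varphi$ with $\varphi$ supported off $g(\mathcal Z)$.

Nevertheless, let $k_{\mathcal X}$ be Gaussian on $\mathbb R^d$. Each $f$ in its unit ball is entire, with $|f(x+iy)|\le e^{|y|_2^2/s^2}$. Hence $F(w)=\mathbb Ef(w+V)$ meets the growth condition of Theorem 1. Moreover $Ef=F\circ g$ and $f=\prod_i(1-\partial_i^2)F$. By Cauchy's estimates and Proposition 8, KIV has the Gaussian rate of Theorem 2 on $[-1,1]^d$ for almost every $g$. The proof of Theorem 3 applies unchanged, so this rate is optimal.

**Finitely smooth first stage:** Analyticity cannot be dropped from Theorem 3. Let $q=1$ and let $Z$ be uniform. Let $(u_k)$ and $(v_k)$ be the cosine bases on $\mathcal Z$ and $\mathcal X$, ordered by degree and normalized for the uniform laws. In the style of [8], set

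$$\rho(x|z)=2^{-d}\Big(1+c\sum_{k\ge1}k^{-3}u_k(z)v_k(x)\Big)$$

with $c$ small. Then $\|f\|_{L^2(\mathcal X)}\le Ck^3\|Ef\|_{L^2(\rho_{\mathcal Z})}+Ck^{-1/d}\|f\|_{H^1}$ for every $k\ge1$. With $\mathcal H_{\mathcal Z}=H^1(\mathcal Z)$, Proposition 8 gives KIV a polynomial rate.

## 7 Conclusion

KIV does not need the order condition. For almost every analytic exponential family, $q<d$ instruments identify the structural function and determine it up to polynomial degree $(\log N)^{q/d}$. KIV attains this resolution, and no estimator exceeds it.

The results are asymptotic, and the constants depend on $g$. We do not determine the constant in the Gaussian exponent. Our upper bound also relies on the finite radius of convergence of a typical $g\in\mathcal A$, so the rate for typical entire first stages remains open.

## A Appendix

Let $\mathcal P_K$ be the complex polynomials of total degree at most $K$ in $d$ variables, with norm $\|p\|=\sup_{\mathbb D^d}|p|$. We use Bernstein's inequality: $\sup_{\mathbb D^d_R}|p|\le R^K\|p\|$ for $R\ge1$. We write $\operatorname{vol}$ for Lebesgue measure on $\mathbb C^d$.

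### A.1 Stage 1: Lemmas

#### A.1.1 Complex analysis

**Proposition 1** (Ohsawa–Takegoshi [18], in the form used in [17, Proposition 3.1]). *Let $\Omega\subset\mathbb C^k$ be a bounded pseudoconvex domain, $\varphi$ plurisubharmonic on $\Omega$, and $a\in\Omega$ with $\varphi(a)>-\infty$. There is a holomorphic $G$ on $\Omega$ with $|G(a)|^2=e^{\varphi(a)}$ and $\int_\Omega|G|^2e^{-\varphi}\le C$. The constant depends only on $k$ and the diameter of $\Omega$.*

We deduce that every polynomial has an approximate square root of half its degree.

**Proposition 2.** *For $R\ge1$ there is $C_0=C_0(d,R)$ with the following property. If $K\ge1$, $p\in\mathcal P_K$, and $\|p\|=1$, then there is $p^\flat\in\mathcal P_{\lfloor K/2\rfloor}$ with $\|p^\flat\|=1$ and*

$$\int_{\mathbb D_R^d}\frac{|p^\flat|^2}{|p|}\le(2K)^{C_0}.$$

*Proof.* Homogenize: $P(u,w)=u^Kp(w/u)$. Then $|P|\le1$ on the unit torus, and hence on $\Omega=\mathbb D^{d+1}$. Choose $x^*$ with $|x^*|\le1$ and $|p(x^*)|=1$, and put $a=(1,x^*)$.

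Let $\epsilon\in(0,1/2]$. Apply Proposition 1 with $\varphi=\log|P|$ at the point $\epsilon a$. We obtain $G$ with $|G(\epsilon a)|=\epsilon^{K/2}$. Expand $G=\sum_kG_k$ in homogeneous polynomials. Both $\Omega$ and $|P|$ are invariant under multiplication by $e^{i\theta}$, so the $G_k$ are orthogonal for the weight $1/|P|$. Therefore

$$\int_\Omega|G_k|^2/|P|\le C\quad\text{for every }k, \tag{3}$$

with $C$ depending only on $d$.

*High degrees.* Since $|P|\le1$, (3) bounds the $L^2(\Omega)$ norm of $G_k$. Apply the mean value inequality on the polydisc with centre $\frac{k}{k+1}a$ and radius $\frac1{k+1}$. By homogeneity, $|G_k(a)|\le C(k+1)^{d+1}$. Hence

$$\sum_{k>K/2}\epsilon^k|G_k(a)|\le C'K^{d+1}\epsilon^{(K+1)/2},$$

where $C'\ge1$ depends only on $d$. Fix $\epsilon=(2C'K^{d+1})^{-2}$. This sum is then at most $\frac12\epsilon^{K/2}$.

*Low degrees.* Put $p_k(x)=G_k(1,x)\in\mathcal P_k$. Substitute $w=ux$ in (3), and keep only the region $|u|<1/R$, $|x|<R$. The real Jacobian is $|u|^{2d}$, so

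$$\int_{|u|<1/R}|u|^{2k-K+2d}\ \cdot\int_{\mathbb D_R^d}\frac{|p_k|^2}{|p|}\le C. \tag{4}$$

If $k\le K/2-d-1$, the first integral diverges, and so $G_k=0$.

*Conclusion.* At most $d+1$ degrees remain, namely those with $K/2-d-1<k\le K/2$. Together they contribute at least $\frac12\epsilon^{K/2}$ to $|G(\epsilon a)|$. One of them therefore satisfies

$$\|p_k\|\ge|G_k(a)|\ge\frac{\epsilon^{K/2-k}}{2d+2}\ge\frac{\epsilon^{d+1}}{2d+2}.$$

For this $k$, the exponent in (4) is at most $2d$, so the first integral is bounded below by a constant depending on $d$ and $R$. Take $p^\flat=p_k/\|p_k\|$. ∎

**Proposition 3.** *Let $F$ be entire with $|F(w)|\le e^{M(1+|w|^2)}$, and let $p$ be its Taylor polynomial of degree $D\ge1$ at the origin. Then $\sup_{\mathbb D_R^d}|F-p|\le C^DD^{-D/2}$, where $C=C(M,R)$.*

*Proof.* Apply Cauchy's estimate along complex lines through the origin, at radius $\sqrt k$. The homogeneous part of degree $k$ is at most $e^M(Re^M)^kk^{-k/2}$ on $\mathbb D_R^d$. Sum over $k>D$. ∎

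**Proposition 4.** *Assume Hypothesis 1.3 and fix $M'\ge1$. There exist $C,\vartheta>0$ such that the following holds for $\tau\ge0$ and $0<\delta\le\log2$. If $u$ is holomorphic on $\mathbb D^q$, $|u|\le M'$, and $\|u\|_{L^2(\rho_{\mathcal Z})}\le e^{-\tau}$, then*

$$\sup_{|z|=e^{-\delta}}|u(z)|\le Ce^{-\vartheta\tau\delta}.$$

*Proof.* By Cauchy's estimate, $u$ is Lipschitz on $\mathcal Z$ with a uniform constant. The density of $Z$ is bounded below, so $\sup_{\mathcal Z}|u|\le Ce^{-2\tau/(q+2)}$.

Apply the two-constants theorem for the slit disc $\mathbb D\setminus[-r,r]$ in each coordinate in turn. This gives $\sup_{|z|\le1/2}|u|\le Ce^{-\vartheta\tau}$ for some $\vartheta=\vartheta(q,r)>0$.

Finally, apply Hadamard's three circles theorem on complex lines through the origin, with radii $1/2$, $e^{-\delta}$, and $1$. The bound on the inner circle enters with exponent $\delta/\log2\ge\delta$. ∎

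#### A.1.2 Probability

In this subsection $g$ is the random series (1). For $\delta>0$ and $\theta\in[0,2\pi)^q$, write $g_\delta(\theta)=g(e^{-\delta+i\theta_1},\dots,e^{-\delta+i\theta_q})$. Let $\pi_\delta$ be the image under $g_\delta$ of the uniform probability on $[0,2\pi)^q$. It is a random probability measure on $\mathbb C^d$.

**Proposition 5.** *There is $C_1=C_1(d,q,\varsigma)\geq 1$ with the following property. Let $\ell\ge2$ be an integer, $\eta\in(0,1)$, and $S\ge C_1(\ell\delta+\log\ell+1/\eta)$. For every fixed Borel set $A\subset\mathbb C^d$ with $\operatorname{vol}(A)\le e^{-S}$,*

$$\mathbb P\big(\pi_\delta(A)>2\eta\big)\le\exp(-\eta S\ell^q/4).$$

*Proof.* Put $I=\{0,\dots,\ell-1\}^q$ and $L=\ell^q$. For a shift $\theta$, consider the $L$ values $g_\delta(\theta+2\pi k/\ell)$, $k\in I$. Call $\theta$ *good* if $|\sin\ell\theta_1|\ge\eta$. The other shifts have measure at most $\eta$.

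*Density bound.* Fix a good $\theta$. Let $\sigma_\alpha=\varsigma e^{-\delta|\alpha|}(1+|\alpha|)^{-q-1}$ and $\alpha'=\alpha+(\ell,0,\dots,0)$. The coefficients indexed by $\alpha$ and $\alpha'$, for $\alpha\in I$, contribute to the $k$th value the amount

$$\sum_{\alpha\in I}e^{2\pi i\alpha\cdot k/\ell}\,e^{i\alpha\cdot\theta}\big(\sigma_\alpha\zeta_\alpha+e^{i\ell\theta_1}\sigma_{\alpha'}\zeta_{\alpha'}\big).$$

The real-linear map $(x,y)\mapsto x+e^{i\ell\theta_1}y$ from $\mathbb R^2$ to $\mathbb C$ has smallest singular value at least $\eta/\sqrt2$. The discrete Fourier transform multiplies norms by $\sqrt L\ge1$. The remaining coefficients contribute an independent vector. Hence the $L$ values form a Gaussian vector in $\mathbb R^{2dL}$ with covariance at least $\sigma_*^2$ times the identity, where

$$\sigma_*=\frac{\eta\varsigma}{\sqrt2}\,e^{-(q+1)\ell\delta}\big((q+2)\ell\big)^{-q-1}.$$

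For $C_1$ large enough, $\sigma_*^{-2d}\le e^{S/2}$. Any $t$ of the values then have joint density at most $e^{tS/2}$. So they all lie in $A$ with probability at most $e^{-tS/2}$.

*Exponential moment.* For good $\theta$, let $H(\theta)$ be the number of the $L$ values that lie in $A$. For other $\theta$, set $H(\theta)=0$. Expanding a product over $I$ gives

$$\mathbb E\,e^{SH(\theta)/2}\le\mathbb E\,(1+e^{S/2})^{H(\theta)}\le\sum_{t=0}^L\binom Lt e^{tS/2}e^{-tS/2}=2^L.$$

Let $\bar H$ be the average of $H(\theta)$ over uniform $\theta$. Then $\pi_\delta(A)\le\eta+\bar H/L$. By Jensen's inequality, $\mathbb Ee^{S\bar H/2}\le2^L$. Markov's inequality gives $\mathbb P(\bar H>\eta L)\le2^Le^{-\eta SL/2}$. This proves the claim, because $\eta S\ge C_1$ and we may take $C_1\ge4\log2$. ∎

**Proposition 6.** *Let $\kappa=d/q>1$ and let $R\ge1$ be an integer. There is $c_0>0$ such that the following holds almost surely on the event $\|g\|_{\mathcal A}<R$. For all sufficiently large integers $J$, with $D=2^J$ and $\delta=c_0JD^{1-\kappa}$,*

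$$\|p\|\le D^{D/4}\sup_\theta|p(g_\delta(\theta))|\qquad\text{for every }p\in\mathcal P_D.$$

*Proof.* We pass through the degrees $K=2^j$, for $0\le j\le J$.

*Parameters.* Put

$$\nu=\tfrac13\min(1,\kappa-1),\qquad \omega_j=2^{-\nu\min(j,J-j)},\qquad W=\frac{2}{1-2^{-\nu}},$$

so that $\sum_{j=0}^J\omega_j\le W$. Let $C_2=C_0+2$ and $\gamma=\log2/(4C_2W)$. Define

$$S_j=\gamma JK\omega_j,\qquad \eta_j=\frac{\omega_j}{4W},\qquad t_{-1}=0,\qquad t_j=2t_{j-1}+C_2S_j .$$

Solving the recursion gives $t_j=C_2\gamma JK\sum_{i\le j}\omega_i\le\frac14JK\log2$. In particular, $t_J\le\frac14D\log D$.

*Nets.* The space $\mathcal P_K$ has real dimension at most $2(2K)^d$. Its unit sphere therefore contains a deterministic net $\mathcal N_j$ of mesh $R^{-K}e^{-t_j}$ with

$$\log\#\mathcal N_j\le C_3JK^{d+1},\qquad C_3=C_3(d,R).$$

For $\tilde p\in\mathcal N_j$, choose $\tilde p^\flat$ by Proposition 2 and set

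$$A(\tilde p)=\Big\{x\in\mathbb D_R^d:\ |\tilde p^\flat(x)|^2>\tfrac12e^{C_2S_j}|\tilde p(x)|\Big\}.$$

Since $\omega_j\ge2^{-\nu j}$ and $\nu\le1/3$, we have

$$S_j\ge\gamma J2^{\nu j}. \tag{5}$$

So for large $J$, $S_j\ge j+1$ for every $j$, and thus $2K\le e^{S_j}$. By Markov's inequality,

$$\operatorname{vol}A(\tilde p)\le2(2K)^{C_0}e^{-C_2S_j}\le e^{-S_j}.$$

*Occupation.* Let

$$C_4=\max\{2^q,\,16W(C_3+2)/\gamma\},\qquad \ell_j=\big\lceil(C_4K^d/\omega_j^2)^{1/q}\big\rceil,\qquad c_0=\frac{\gamma}{4C_1C_4}.$$

We check the condition of Proposition 5. We have $\ell_j\le2C_4K^\kappa\omega_j^{-2}$ and $\omega_j^{-3}\le(D/K)^{\kappa-1}$. Therefore

$$\ell_j\delta\le2C_4c_0\,JK\omega_j\,(K/D)^{\kappa-1}\omega_j^{-3}\le\frac{S_j}{2C_1}.$$

Also $\log\ell_j+1/\eta_j\le C2^{\nu j}$. By (5), this is at most $S_j/(2C_1)$ for all $j$ once $J$ is large. So Proposition 5 applies, and its exponent satisfies

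$$\eta_jS_j\ell_j^q/4\ge(C_3+2)JK^{d+1}.$$

By a union bound, with probability at least $1-(J+1)e^{-2J}$,

$$\pi_\delta(A(\tilde p))\le2\eta_j\qquad\text{for all }0\le j\le J\text{ and all }\tilde p\in\mathcal N_j. \tag{6}$$

By the Borel–Cantelli lemma, (6) holds almost surely for all large $J$.

*Descent.* Assume (6). Put $m_{-1}=0$ and

$$m_j=\sup\Big\{\pi_\delta\big(x\in\mathbb D_R^d:\ |p(x)|<e^{-t_j}\big):\ p\in\mathcal P_{2^j},\ \|p\|=1\Big\}.$$

Given such a $p$, let $\tilde p$ be a nearest point of $\mathcal N_j$. By Bernstein's inequality, $|p-\tilde p|\le e^{-t_j}$ on $\mathbb D_R^d$. So if $|p(x)|<e^{-t_j}$, then $|\tilde p(x)|<2e^{-t_j}$. By the recursion for $t_j$, either $|\tilde p^\flat(x)|<e^{-t_{j-1}}$ or $x\in A(\tilde p)$. When $j=0$ the first alternative is impossible, since $\tilde p^\flat$ is a constant of modulus one. Hence

$$m_j\le m_{j-1}+2\eta_j\quad(0\le j\le J),\qquad\text{and so}\qquad m_J\le1/2 .$$

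On the event $\|g\|_{\mathcal A}<R$, the measure $\pi_\delta$ is carried by $\mathbb D_R^d$. Every $p\in\mathcal P_D$ with $\|p\|=1$ therefore satisfies $|p(g_\delta(\theta))|\ge e^{-t_J}\ge D^{-D/4}$ for some $\theta$. ∎

### A.2 Stage 1: Theorems

*Proof of Theorem 1.* Fix a $g$ for which Proposition 6 holds for every integer $R>\|g\|_{\mathcal A}$. Such $g$ have probability one. Enlarging the given $R$, we may assume that it is one of these integers.

The function $u=F\circ g$ is holomorphic on $\mathbb D^q$ and bounded by $M'=e^{M(1+R^2)}$. Let $\vartheta$ be as in Proposition 4. Let $D=2^J$ be the largest power of two with $D^\kappa\le\vartheta c_0\tau$, so that $D\asymp\tau^{q/d}$. Put $\delta=c_0JD^{1-\kappa}$.

For large $\tau$, Proposition 6 applies to this $J$, and $\delta\le\log2$ because $\kappa>1$. Moreover $\vartheta\tau\delta\ge JD\ge D\log D$. Proposition 4 gives

$$\sup_\theta|F(g_\delta(\theta))|\le CD^{-D}.$$

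Let $p$ be the Taylor polynomial of $F$ of degree $D$. By Proposition 3, $\sup_\theta|p(g_\delta(\theta))|\le C^DD^{-D/2}$. By Proposition 6, $\|p\|\le C^DD^{-D/4}$. Bernstein's inequality and Proposition 3 now give

$$\sup_{\mathbb D_R^d}|F|\le C^DD^{-D/4}.$$

For large $\tau$, this is at most $D^{-D/5}\le\exp(-c\tau^{q/d}\log\tau)$. ∎

*Proof of Corollary 1.* In part 1, $|F_f(w)|\le Ce^{d|w|}$, and $F_f\circ g=0$ almost everywhere by (2). Let $\tau\to\infty$ in Theorem 1 to obtain $F_f\equiv0$. By uniqueness of the Laplace transform, $f=0$ almost everywhere.

In part 2, let $\varphi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density and put $F(w)=\int f(x)\varphi_\Sigma(x-w)\,dx$. Choose $z_0$ with $\mathbb E[f(X)^2|Z=z_0]<\infty$. The Cauchy–Schwarz inequality with respect to $\mathcal N(g(z_0),\Sigma)$ shows that $F$ is entire, with $|F(w)|\le e^{M(1+|w|^2)}$ for some $M$. Since $F\circ g=Ef=0$, Theorem 1 gives $F\equiv0$. So the Laplace transform of $f\varphi_\Sigma$ vanishes. ∎

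### A.3 Stage 2: Lemmas

#### A.3.1 Regression

Any polynomial rate for the projected error suffices for our purposes. One standard argument covers both stages.

**Proposition 7.** *Let $(y_i,z_i)_{i\le k}$ be i.i.d., with $y_i$ in a separable Hilbert space. Suppose that $\mathbb E[\|y\|^2|Z]$ is bounded and $\mathbb E[y|Z]=B\chi(Z)$, where $\chi$ is a bounded feature map and $B$ is Hilbert–Schmidt. Let $k^{-1/2}\le\xi\le1$. Let $\hat\chi$ be independent of this sample, with $\int\|\hat\chi-\chi\|^2d\rho_{\mathcal Z}=O_p(\xi)$. Let $\hat B$ be the ridge regression of $y_i$ on $\hat\chi(z_i)$ with parameter $\xi$. Then $U=\hat B-B$ satisfies*

$$\|U\|_{\rm HS}=O_p(1),\qquad \int\|U\chi\|^2d\rho_{\mathcal Z}=O_p(\xi).$$

*The bounds are uniform when the stated moment, feature, and operator norm bounds are.*

*Proof.* Write $\chi_i=\chi(z_i)$, $\hat\chi_i=\hat\chi(z_i)$, and $\varepsilon_i=y_i-B\chi_i$. Put $a^2=\frac1k\sum_i\|U\hat\chi_i\|^2$. Pairing the normal equation with $U$ gives

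$$a^2+\xi\|U\|_{\rm HS}^2=\Big\langle\frac1k\sum_i\varepsilon_i\otimes\hat\chi_i,\,U\Big\rangle+\frac1k\sum_i\langle B(\chi_i-\hat\chi_i),U\hat\chi_i\rangle-\xi\langle B,U\rangle .$$

Condition on $\hat\chi$ and apply Markov's inequality. The first average has norm $O_p(k^{-1/2})$, and $\frac1k\sum_i\|\chi_i-\hat\chi_i\|^2=O_p(\xi)$. The right side is therefore $O_p(\xi)\|U\|_{\rm HS}+O_p(\sqrt\xi)\,a$. It follows that $a^2+\xi\|U\|^2_{\rm HS}=O_p(\xi)$.

Consequently $\frac1k\sum_i\|U\chi_i\|^2=O_p(\xi)$. The empirical and population second moment operators of $\chi$ differ by $O_p(k^{-1/2})$ in norm, which gives the second claim. ∎

**Proposition 8.** *Assume Hypothesis 1, let both kernels be bounded, and suppose that $E:\mathcal H_{\mathcal X}\to\mathcal H_{\mathcal Z}$ is Hilbert–Schmidt. Then Algorithm 1 satisfies*

$$\|\hat h-h\|_{\mathcal H_{\mathcal X}}=O_p(1),\qquad \|E(\hat h-h)\|_{L^2(\rho_{\mathcal Z})}=O_p(N^{-1/4}),$$

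*uniformly over Hypothesis 1 for a fixed law of $(X,Z)$. If $k_{\mathcal Z}$ is Matérn, the Hilbert–Schmidt condition holds whenever $\mu$ is real analytic, and in particular under Hypothesis 2.*

*Proof.* Apply Proposition 7 with $y=\psi(X)$, $\chi=\hat\chi=\phi$, $B=E^*$, and parameter $\lambda$. This gives $\int\|\hat\mu-\mu\|^2d\rho_{\mathcal Z}=O_p(n^{-1/2})$. Apply it again with $y=Y$, $\chi=\mu$, $\hat\chi=\hat\mu$, and $B=\langle h,\cdot\rangle$.

For the last claim, choose an integer $t$ such that $H^t(\mathcal Z)$ embeds in $\mathcal H_{\mathcal Z}$. For an orthonormal basis $(f_i)$ of $\mathcal H_{\mathcal X}$,

$$\sum_i\|Ef_i\|^2_{H^t}=\sum_{|\alpha|\le t}\int_{\mathcal Z}\|\partial^\alpha\mu(z)\|^2dz<\infty .$$

Under Hypothesis 2, $\mu(z)=\Lambda(g(z))^{-1}\int\psi(x)e^{g(z)\cdot x}b(x)\,dx$. This is real analytic, since the denominator is positive on $\mathcal Z$. ∎

#### A.3.2 Bounds

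We use three standard facts.

* Expansion in Legendre polynomials shows that every $p=\sum_\alpha p_\alpha x^\alpha\in\mathcal P_K$, $K\ge1$, satisfies
$$\sum_\alpha|p_\alpha|\le C^K\|p\|_{L^2(\mathcal X)}. \tag{7}$$
* The distance in $L^2(\mathcal X)$ from $f$ to $\mathcal P_K$ is at most $CK^{-\beta}\|f\|_{H^\beta(\mathcal X)}$ [22].
* The Gaussian RKHS consists of the functions $f(x)=e^{-|x|_2^2/2s^2}\sum_\alpha f_\alpha x^\alpha$ for which the following squared norm is finite [21]:
$$\|f\|^2_{\mathcal H_{\mathcal X}}=\sum_\alpha f_\alpha^2\,\alpha!\,s^{2|\alpha|}. \tag{8}$$

By (8) and the Cauchy–Schwarz inequality, a function in the Gaussian unit ball is entire, with $|f(w)|\le e^{|w|_2^2/s^2}$. By Proposition 3, its distance from $\mathcal P_K$ is at most $C^KK^{-K/2}$.

**Proposition 9.** *Assume Hypothesis 2. For all large $K$, if $f\in L^2(\mathcal X)$ and $\sup_{\mathbb D^d}|F_f|\le K^{-3K}$, then*

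$$\|f\|_{L^2(\mathcal X)}\le C\Big(\inf_{p\in\mathcal P_K}\|f-p\|_{L^2(\mathcal X)}+K^{-K}\Big).$$

*Proof.* For $|\alpha|\le K$, Cauchy's estimate gives

$$\Big|\int fx^\alpha b\,dx\Big|=|\partial^\alpha F_f(0)|\le K!\,K^{-3K}\le K^{-2K}.$$

By (7), $|\int fpb\,dx|\le C^KK^{-2K}\|p\|_{L^2(b)}$ for all $p\in\mathcal P_K$. So for large $K$, the $L^2(b)$ projection of $f$ onto $\mathcal P_K$ has norm at most $K^{-K}$. The norms of $L^2(b)$ and $L^2(\mathcal X)$ are equivalent. ∎

### A.4 Stage 2: Theorems

*Proof of Theorem 2.* Fix a $g$ satisfying Theorem 1, and fix $\eta>0$. By Proposition 8 there is $B_\eta$ such that, with probability at least $1-\eta$, the function $f=(\hat h-h)/B_\eta$ satisfies

$$\|f\|_{\mathcal H_{\mathcal X}}\le1,\qquad\|Ef\|_{L^2(\rho_{\mathcal Z})}\le N^{-1/4}.$$

On this event $|F_f(w)|\le Ce^{d|w|}$. Since $\Lambda\circ g$ is bounded on $\mathcal Z$, (2) gives $\|F_f\circ g\|_{L^2(\rho_{\mathcal Z})}\le N^{-1/5}$ for large $N$.

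Apply Theorem 1 with $\tau=\frac15\log N$. We obtain $\sup_{\mathbb D^d}|F_f|\le K^{-3K}$ with $K=\lfloor c'D_N\rfloor$, for a constant $c'>0$ that does not depend on $\eta$. Proposition 9 and the approximation bounds above now give

$$\|f\|_{L^2(\mathcal X)}\le CK^{-\beta}\quad\text{(Matérn)},\qquad \|f\|_{L^2(\mathcal X)}\le C^KK^{-K/2}\quad\text{(Gaussian)}.$$

These are the stated rates. ∎

*Proof of Theorem 3.* *A nearly invisible function.* Since $\mu$ is real analytic and $\mathcal Z$ is compact, there are $\varrho>0$ and points $z_1,\dots,z_L\in\mathcal Z$ with two properties. The cubes of radius $\varrho$ about these points cover $\mathcal Z$. And $\mu$ extends to a bounded holomorphic function on the polydisc of radius $2\varrho$ about each point.

Suppose that $\|f\|_{\mathcal H_{\mathcal X}}\le1$ and that all derivatives of $Ef$ of order less than $T$ vanish at every $z_l$. These are at most $LT^q$ linear conditions on $f$. By the Schwarz lemma, $\sup_{\mathcal Z}|Ef|\le C2^{-T}$. Choose $T\asymp\log N$ so that this bound is at most $1/N$.

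Now choose an integer $K\asymp D_N$ such that $\binom{K+d}{d}>LT^q$. Any subspace of $\mathcal H_{\mathcal X}$ of at least this dimension contains an $f$ of unit norm that satisfies all the conditions. We choose the subspace as follows.

* For the Matérn kernel, take real trigonometric polynomials of period $2$ and degree at most $K$ in each variable. On this space $\|f\|_{\mathcal H_{\mathcal X}}\le CK^\beta\|f\|_{L^2(\mathcal X)}$. Hence $\|f\|_{L^2(\mathcal X)}\ge cD_N^{-\beta}$.
* For the Gaussian kernel, take $e^{-|x|_2^2/2s^2}p(x)$ with real $p\in\mathcal P_K$. By (7) and (8), $\|f\|_{\mathcal H_{\mathcal X}}\le C^K\sqrt{K!}\,\|f\|_{L^2(\mathcal X)}$. Hence $\|f\|_{L^2(\mathcal X)}\ge D_N^{-CD_N}$.

*Two models.* We use the reduction to indirect regression of [6]. For $h\in\{0,f\}$, keep the given law of $(X,Z)$ and draw $Y\in\{-1,1\}$ with

$$\mathbb P(Y=1|X,Z)=\tfrac12\big(1+[Eh](Z)\big).$$

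Then $\mathbb E[Y-h(X)|Z]=0$, so both models satisfy Hypothesis 1. Their one-observation laws differ by at most $1/(2N)$ in total variation. Their $N$-observation laws therefore differ by at most $1/2$.

The events $\|\tilde h-h\|_{L^2(\mathcal X)}<\frac12\|f\|_{L^2(\mathcal X)}$ for $h=0$ and for $h=f$ are disjoint. So under one of the two models, the error is at least $\frac12\|f\|_{L^2(\mathcal X)}$ with probability at least $1/4$. ∎
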